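# Lower Bounds for One Agent's Strategies under Partial Observability and Many Fairness Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busard, Pecheur, Qu and Raimondi check strategies under partial observability and $k$ fairness constraints by enumerating them, at a cost linear in $k$ for each. We ask whether the enumeration can be replaced by a factor that depends only on how much is hidden. For one agent with perfect recall and at most $q$ states per observation, we give an algorithm that runs in time $k^q\,(q^q|M|)^{O(1)}$ on a model $M$. For no fixed $q\ge2$ can the exponent of $k$ be lowered, unless circuit satisfiability can be decided exponentially faster than by exhaustive search. Even when every constraint is a single state, the problem is W[P]-hard in $q$ and, for fixed $q\ge3$, needs monotone circuits of size $\Omega((k/\log k)^q)$. Yet the agent's memory can be bounded independently of $k$. For one memoryless agent, checking a strategic operator is W[1]-complete in the number of states that share their observation with another state.

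## 1 Introduction

Fairness constraints and partial observability have both been added to Alternating-time Temporal Logic [3], and Busard, Pecheur, Qu and Raimondi [4] brought them together in the logic $ATLK^F_{po}$. In their algorithms fairness is cheap. Under full observability, their fixpoint treats the $k$ constraints one after another, so its cost is linear in $k$. Under partial observability, they run this fixpoint for each memoryless uniform strategy, and use the full-observability answer to discard strategies early. The problem is $\Delta_2^P$-complete, as it is without fairness [5].

One would like to go further and pay an exponential price only for what is hidden. For a single agent without fairness this is possible, even with perfect recall. If at most $q$ states share an observation, Reif's subset construction [20] costs a factor $2^{O(q)}$; see [8] for objectives that the agent cannot observe. With fairness, determinising generalised Büchi automata [16, 22] and solving the resulting parity game [6] costs a factor $(qk)^{O(q)}$, in time and in the memory of the strategy.

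Yan [24] proved that this determinisation needs $(\Omega(qk))^q$ states, but his bound concerns automata rather than decision procedures. Conditional lower bounds on time that involve $k$ are known under full observability [9]. We know of none in which the exponent of $k$ grows with the amount of hidden information.

In this paper we prove such bounds. All results concern one agent, and $|M|$ is the size of the model without its constraints.

- **Algorithm.** With perfect recall, a strategic operator can be checked in time $k^q(q^q|M|)^{O(1)}$. Winning strategies need only $q^{O(q)}$ memory values, whatever $k$ is (Theorems 1 and 2).
- **Matching lower bound.** For any fixed $q\ge2$, time $k^{q-\varepsilon}|M|^{O(1)}$ would give an exponential speed-up for the satisfiability of arbitrary Boolean circuits (Theorem 5).
- **Single-state constraints.** With perfect recall and constraints that are single states, as in the motivating example of [4], the problem is W[P]-hard in $q$. For fixed $q\ge3$ it needs monotone circuits of size $\Omega((k/\log k)^q)$, with no complexity assumption (Theorem 5).
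- **Memoryless strategies.** Under the semantics of [4], checking a strategic operator is W[1]-complete in the number $h$ of states that the agent can confuse with another state. It is fixed-parameter tractable in $h+k$, so the hardness comes from the number of constraints (Theorems 3 and 6).

A card game shows where the difficulty lies. There are $q$ cards on the table, and one of them is secretly marked. In each round the dealer names a set $A$ of colours from a fixed list. The player pushes a card forward, and the dealer stamps it with a colour outside $A$. The dealer may also concede, after which he stamps freely. He is fair if the marked card receives each of the $k$ colours infinitely often.

The player can force a fair dealer to concede exactly when she can reserve one colour per card so that every listed set contains a reserved colour. She then never lets a card receive its reserved colour. The $q$ choices have to be made together, so the constraints can no longer be treated one at a time.

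Section 2 fixes the logic. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 concludes.

## 2 Syntax and Semantics

This section recalls the setting of [4], adds perfect recall, and states the published results that we use.

**Syntax.** Formulae are built from Boolean, CTL, knowledge and strategic operators. They are evaluated in states, from the inside out, and only the strategic operators concern us. It therefore suffices to treat $\langle\Gamma\rangle\psi$, where $\psi$ is $X\,R$, $P\,U\,R$ or $P\,W\,R$ for given sets of states $P$ and $R$. The operators $G$ and $[\Gamma]$ are definable from these. We write $\Diamond R$ for $true\;U\,R$.

**Models and notation.** We take $\Gamma$ to be one agent, called the *player*. This includes a group that chooses its joint action from one common observation. For general coalitions, perfect recall is undecidable [10]. All other choices are nondeterministic and are ascribed to the *dealer*.

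A model $M$ has a finite set $S$ of states, transitions $s\xrightarrow{a}s'$ labelled with the player's actions, an equivalence $\sim$ on $S$, and fairness constraints $f_1,\dots,f_k\subseteq S$, where $k\ge1$. Every state enables some action, and equivalent states enable the same actions. An infinite path is *fair* if it visits every $f_i$ infinitely often.

The *width* $q$ is the size of the largest class of $\sim$. A state is *confusable* if its class is not a singleton, and $h$ is the number of confusable states. We write $|M|$ for the number of states and transitions, and $[k]$ for $\{1,\dots,k\}$. Algorithms have random access to a table of the constraints.

**Semantics.** A *perfect-recall strategy* maps each nonempty finite sequence of classes to an action enabled in the last class. It is *memoryless* if it depends only on that class. For either kind of strategy, $s\models\langle\Gamma\rangle\psi$ if there is a strategy of that kind whose fair outcomes, from all $s'\sim s$, satisfy $\psi$. The memoryless case is the semantics of [4].

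**Results used.** A *Rabin condition* is a finite disjunction of conditions of the form "moves in $E$ occur finitely often and moves in $E'$ occur infinitely often". Being unfair is a Rabin condition. A problem is *fixed-parameter tractable* in a parameter $p$ if it is solvable in time $g(p)$ times a fixed polynomial, for a computable $g$. Hardness for W[1] or W[P] is the standard evidence that it is not.

- **(A)** In a finite perfect-information game, a player with a Rabin condition has one positional strategy that wins from all her winning positions [14, 25].
- **(B)** Deciding whether a graph has a clique of size $r$ is W[1]-complete in $r$ [11]. Deciding whether a monotone circuit is satisfied by setting $q$ inputs to true is W[P]-complete in $q$ [1].
- **(C)** For fixed $q\ge3$, monotone circuits that detect $q$-cliques in $k$-vertex graphs have size $\Omega((k/\log k)^q)$ [2].

## 3 Model Checking with Few Hidden States

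**Tracking violations.** Call a finite path *open* if it has not yet decided $\psi$, and *failed* if it has violated $\psi$. Precisely:

- For $U$ and $W$, a path is open if it stays in $P\setminus R$. It is failed if it leaves $P\setminus R$ and its first state outside that set is not in $R$.
- For $X$, one-state paths are open. A longer path is failed if its second state is not in $R$.

A *play* is a sequence $o_0a_0o_1a_1\dots$ of classes and enabled actions. A path $(s_t)$ is *compatible* with it if $s_t\in o_t$ and $s_t\xrightarrow{a_t}s_{t+1}$ for all $t$. Let $B_t$ be the set of states reached at time $t$ by compatible failed paths. Let $L_t\supseteq B_t$ be the set reached by compatible paths that are failed or open.

Write $post$ for the $a_t$-successors in $o_{t+1}$, and put $P=\emptyset$ in the case of $X$. Then

$$L_{t+1}=post(B_t)\cup(post(L_t)\setminus R),\qquad B_{t+1}=post(B_t)\cup(post(L_t)\setminus(P\cup R)).$$

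In particular, every state of $L_{t+1}$ has a predecessor in $L_t$.

Put $f_i^t=f_i\cap L_t$ for $U$, and $f_i^t=f_i\cap B_t$ for $W$ and $X$. A *bad thread* is a compatible path with $s_t\in L_t$ for all $t$ and, for every $i$, with $s_t\in f_i^t$ for infinitely many $t$.

A play has a bad thread iff it is compatible with a fair path that violates $\psi$. Indeed, such a path is itself a bad thread. Conversely, if a bad thread meets some $B_t$, replace its prefix up to time $t$ by a failed path. If it meets no $B_t$, then $\psi$ is $P\,U\,R$ and the thread stays in $P\setminus R$ forever.

**Perfect recall – a game with few positions.** We use Safra's trees [21], with Piterman's numbering of nodes by age [19] and with one constraint watched at each node, as in [16, 22]. Those constructions store the watched constraints in the tree, which costs the factor $k^q$. We let the player choose them afresh at every step.

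A *tree* over a nonempty set $L$ has nodes $1,\dots,m$. The root is $1$, and every other node has a parent with a smaller number. Smaller nodes are called *older*. Each node $j$ carries a nonempty set $Z_j$, with $Z_1=L$. The sets of the children of $j$ are disjoint, and their union is a proper subset of $Z_j$. Every node is thus the deepest node containing some state, so $m\le|L|$. The tree over $\emptyset$ has no nodes.

A *record* for a class $o$ consists of sets $B\subseteq L\subseteq o$ and a tree over $L$. It is determined by the parent function and by saying, for each state of $o$, either that it is outside $L$, or which is its deepest node and whether it is in $B$. So a class has at most $q!\,(2q+1)^q$ records.

Given an action, the next class and a vector $\lambda\in[k]^q$ of *labels*, we update $L$ and $B$ as above, and the tree as follows.

1. Replace each $Z_j$ by $post(Z_j)\cap L_{t+1}$.
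2. Give each node $j\le m$ a new child $m+j$ with the set $Z_j\cap f^{t+1}_{\lambda_j}$.
3. Remove from each node, and from its descendants, the states that belong to an older sibling of that node.
4. Delete the nodes whose set is empty.
5. Whenever the set of a node is the union of those of its children, delete its proper descendants. If the node itself survives, it *flashes*.
6. Renumber the remaining nodes consecutively, keeping their order.

Let $j\le m$ be the least node, in the old numbering, that is deleted or flashes. The *priority* of the step is $2j-1$ if $j$ is deleted and $2j$ if it flashes. If there is no such node, the priority is $2q+1$.

The positions of the game $\mathcal G$ are the pairs of a class and a record for it. The player chooses an enabled action and a vector $\lambda$, and then the dealer chooses any class. The initial position for $o_0$ has the sets $B_0,L_0$ and a tree with at most one node. The player wins if

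> $(*)$ the least priority that occurs infinitely often is odd, say $2j+1$, and $(\lambda_1,\dots,\lambda_j)$ is eventually constant.

This is a Rabin condition, with one disjunct for each $j\in\{0,\dots,q\}$ and each value of $(\lambda_1,\dots,\lambda_j)$. The number of disjuncts depends on $k$, but the number of positions does not.

**Theorem 1.** *With perfect recall, $s\models\langle\Gamma\rangle\psi$ iff the player wins $\mathcal G$ from the initial position for the class of $s$. In that case she has a winning strategy in $M$ that keeps, besides the current class, one of at most $q!\,(2q+1)^q$ memory values.*

*Proof.* We follow nodes through renumbering, and call a node *permanent* if it is never deleted.

First, we show that a play satisfying $(*)$ has no bad thread, however the labels were chosen. Let $j$ be as in $(*)$. The number of a permanent node never increases, so it settles at some $l$. From then on no node numbered at most $l$ is deleted. If $j<q$, node $j+1$ is deleted infinitely often. So $l\le j$ in all cases, and by $(*)$ every permanent node eventually has a constant label and stops flashing.

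Suppose that there is a bad thread. The root is permanent and always contains it. Let $v$ be a deepest permanent node that contains the thread from some time on, and let $i$ be its final label. At some later time $t$, after $v$ has stopped flashing, the thread is in $f_i^t$. Steps 2 and 3 then put it in a child of $v$.

From then on the thread is always in a child of $v$, and it changes child only by moving to an older one. Indeed, step 3 does not remove it from $v$, and step 4 does not delete a node that contains it. Step 5 does not delete a child of $v$, since $v$ neither flashes nor is deleted. A node has finitely many older siblings, so the thread settles in one child. That child is permanent, which contradicts the choice of $v$.

Second, we give a rule for choosing labels that ensures $(*)$ on every play without a bad thread. A new node gets label $1$, and the label of a node advances cyclically through $[k]$ whenever the node flashes. Unused entries of $\lambda$ are $1$.

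Suppose that the least recurring priority is $2j$. Eventually the number $j$ denotes one permanent node $v$, which flashes infinitely often. Consider two consecutive flashes, at times $t<t'$, and let $i$ be the label of $v$ between them. At time $t$ the node has no children. At time $t'$ its children cover it, just before they are deleted. By steps 1 and 2, every state of $v$ at time $t'$ is therefore reached from a state of $v$ at time $t$ by a path within the sets $L_u$ that meets $f_i^u$ for some $t<u\le t'$.

König's lemma joins these segments into an infinite path. It extends back to time $0$, and it is a bad thread because $i$ cycles through $[k]$.

So on a play without a bad thread, the least recurring priority is some $2j+1$. Eventually no node numbered at most $j$ is deleted or flashes. The first $j$ labels are then eventually constant, and $(*)$ holds.

By the first part, a winning strategy in $\mathcal G$ yields one in $M$, with the record as part of its memory. By the second part, a winning strategy in $M$ together with the rule wins $\mathcal G$. Finally, by (A) a positional strategy suffices in $\mathcal G$, so the record is the only memory needed. ∎

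**Perfect recall – the algorithm.** We solve $\mathcal G$ with a Rabin measure [15], coded succinctly in the manner of [13, 17]. The labels that the player chooses are read from the measure itself, which avoids a second search through $[k]^q$.

Let $n\le|S|\,q!\,(2q+1)^q$ be the number of positions, and let $b=\lceil\log_2n\rceil$. Order the binary strings of length at most $b$ by $x0y<x<x1z$. A *value* is a tuple

$$(r_1,\lambda_1,\dots,r_q,\lambda_q),$$

where each $\lambda_j$ is in $[k]$ and the $r_j$ are such strings, each a prefix of the next. The number of values is at most

$$2^b\binom{b+q}{q}k^q\le 4n^2\,2^qk^q.$$

Values are ordered lexicographically, with an extra largest element $\top$. For a value $x$, let $x|_j$ denote its first $2j$ entries.

Let $\mu$ assign a value or $\top$ to every position. A position $u$ with $\mu(u)\ne\top$ is *consistent* if some enabled action, played with the labels in $\mu(u)$, has the following property. For every reply of the dealer, the next position $u'$ and the priority $p$ satisfy $\mu(u')\neq\top$ and

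$$\mu(u)|_{\lfloor p/2\rfloor}\ \ge\ \mu(u')|_{\lfloor p/2\rfloor},\quad\text{strictly if $p$ is even.}$$

```
Algorithm 1: ⟨Γ⟩ψ with perfect recall
  μ(u) := the least value, for every position u
  while some u with μ(u) ≠ ⊤ is not consistent:
      μ(u) := the next value (⊤ after the last one)
  return the states whose class has initial position u with μ(u) ≠ ⊤
```

**Theorem 2.** *Algorithm 1 returns the states that satisfy $\langle\Gamma\rangle\psi$ with perfect recall. It runs in time $k^q(q^q|M|)^{O(1)}$.*

*Proof.* Call $\mu$ consistent if all its positions other than those with value $\top$ are consistent.

First, if $\mu$ is consistent, the player wins from those positions by playing the witnessing actions and labels. Let $p$ be the least recurring priority of a resulting play, and let $j=\lfloor p/2\rfloor$. Eventually $\mu|_j$ never increases, so it becomes constant. Hence $p$ is odd and the first $j$ labels are eventually constant.

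Second, we construct a consistent $\mu^*$ that equals $\top$ only outside the winning region. Fix a positional winning strategy by (A), and consider the graph of its moves on the winning region. For $1\le j\le q$, let $G_j$ keep the edges of priority at least $2j$.

Take a strongly connected component of $G_j$ that has an internal edge. Some play uses exactly its internal edges, each infinitely often, and this play satisfies $(*)$. So no internal edge has priority $2j$, and the strategy uses the same $\lambda_1,\dots,\lambda_j$ throughout the component. Both statements also hold for a component without internal edges, which is a single position.

Number the components of $G_j$ by $c_j$ so that no edge of $G_j$ increases $c_j$. Sort the winning positions lexicographically by $(c_1,\dots,c_q)$, and give them increasing $b$-bit names. The components of $G_{j+1}$ refine those of $G_j$, so every component is an interval in this order.

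Let $r_j(u)$ be the longest common prefix of the names in the $G_j$-component of $u$. It is a prefix of $r_{j+1}(u)$, and it lies between the first and last names of the component. Distinct components of $G_j$ therefore get distinct strings, in the same order. Let $\mu^*(u)$ interleave these strings with the labels that the strategy plays at $u$.

Take an edge $u\to u'$ of priority $p\ge2$, and put $j=\lfloor p/2\rfloor$. If $u$ and $u'$ share a component of $G_j$, then $\mu^*(u)|_j=\mu^*(u')|_j$ and $p$ is odd. Otherwise let $l\le j$ be least such that their components in $G_l$ differ. The entries before $r_l$ agree, and $c_l(u)>c_l(u')$ gives $r_l(u)>r_l(u')$. Edges of priority $1$ impose no inequality. So $\mu^*$ is consistent.

Third, the algorithm maintains $\mu\le\mu^*$. While this holds, a position with $\mu(u)=\mu^*(u)\neq\top$ is consistent, because it uses the same labels and its successors have no larger values. Such a position is not raised. The final $\mu$ is consistent and at most $\mu^*$, so it differs from $\top$ exactly on the winning region. Correctness follows from Theorem 1.

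Finally, there are at most $4n^32^qk^q$ iterations. Each runs through positions, actions and classes, and consults only the constraints named in the current values. It takes time polynomial in $n$ and $|M|$. ∎

For $q=1$ the cost is linear in $k$, as for the full-observability algorithm of [4].

**Memoryless strategies.** Here we use a game on the vertices $S\times\{\text{open},\text{failed}\}$, with a sink for paths that have satisfied $\psi$. The second component is the status of the path so far. The initial vertices are those of the one-state paths from the class of $s$.

For $s'\in f_i$, the vertex $(s',\text{failed})$ belongs to the $i$-th constraint, still written $f_i$. So does $(s',\text{open})$ if $\psi$ is $P\,U\,R$. The sink belongs to no constraint. A path of $M$ is fair and violates $\psi$ iff its image is fair, so the player wins the unfair plays. Call the $2h$ vertices over confusable states *special*, and the others *ordinary*.

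We claim that the player has a winning memoryless strategy iff she can fix one action per non-singleton class and then win this game with perfect information. One direction is immediate. For the other, take a positional strategy by (A), and let $N$ be the set of states $s'$ for which $(s',\text{failed})$ is winning. In $N$ play as in the failed copy, and elsewhere as in the open copy. An outcome that enters $N$ stays there and is unfair. Any other outcome follows the positional strategy while it is open, so it never fails, and it satisfies $\psi$ if it is fair.

A *plan* is a sequence $D_1,\dots,D_r$ of disjoint nonempty sets of special vertices. There are at most $(2h+1)^{2h}$ plans. For $0\le j\le r$, let $W_j$ be the player's winning region when play stops at the first special vertex, and she wins there iff that vertex lies in $D_1\cup\dots\cup D_j$. The full-observability algorithm of [4] computes $W_j$ in polynomial time.

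Let $Pre(Y)$ be the set of vertices at which some enabled action has all its successors in $Y$. Put $Y_j(0)=W_{j-1}$ and, for $i\in[k]$,

$$Y_j(i)=\nu Y.\ W_{j-1}\cup D_j\cup\{v\in Pre(Y)\mid v\text{ is ordinary and }v\notin f_i\}.$$

A *solution* of the plan chooses an enabled action for each non-singleton class and an index $i_j\in\{0,\dots,k\}$ for each $j$, subject to two conditions:

- $D_j\cap f_{i_j}=\emptyset$ whenever $i_j\ne0$;
- at each vertex of $D_j$, all successors under the chosen action lie in $Y_j(i_j)$.

**Theorem 3.** *With memoryless strategies, $s\models\langle\Gamma\rangle\psi$ iff some plan whose $W_r$ contains the initial vertices has a solution. Hence the problem is fixed-parameter tractable in $h+k$, and is in W[1] with parameter $h$.*

*Proof.* Given a solution, fix its actions. We show by induction that every $W_j$ is winning in the resulting game. This is clear for $W_0$. From $D_j$ the player can ensure that play either reaches $W_{j-1}$ or, when $i_j\neq0$, stays forever in $Y_j(i_j)\setminus W_{j-1}$. The latter set avoids $f_{i_j}$. So $D_j$ is winning, and therefore so is $W_j$.

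Conversely, take a winning memoryless strategy and the graph of the vertices reachable under it. List the strongly connected components that contain special vertices as $K_1,\dots,K_r$, so that no path leads from an earlier one to a later one. Let $D_j$ be the set of special vertices of $K_j$. If $K_j$ has no cycle, put $i_j=0$. Otherwise $K_j$ misses some constraint, since the graph has no fair path, and we let $i_j$ be its index.

A vertex of the graph that can reach no special vertex outside $D_1\cup\dots\cup D_j$ lies in $W_j$. So $W_r$ contains the initial vertices, and every edge leaving $K_j$ ends in $W_{j-1}$. If $i_j\ne0$, this gives $K_j\cup W_{j-1}\subseteq Y_j(i_j)$. The actions of the strategy and the indices $i_j$ thus form a solution.

Once the plan and the indices are fixed, each class can choose its action independently. Trying all cases takes time $(2h+1)^{2h}(k+1)^{2h}(k|M|)^{O(1)}$.

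For membership in W[1], note that the sets $W_j$ do not depend on the indices. Each plan therefore gives a constraint problem with at most $3h$ variables, whose conditions involve at most two variables each. Pad it to $3h+1$ variables. Form the graph on the allowed variable–value pairs in which compatible pairs of distinct variables are adjacent. The disjoint union of these graphs, over the plans whose $W_r$ contains the initial vertices, has a clique of size $3h+1$ iff the formula holds. ∎

## 4 Complexity Considerations

**The card game on a circuit.** A *test circuit* $C$ over $[k]$ has binary $\wedge$ and $\vee$ gates and an output gate $out$. Each input gate $g$ carries a set $A_g\subseteq[k]$. Under a set $I\subseteq[k]$, the input $g$ is true iff $A_g\cap I\ne\emptyset$.

The model $M(C,q)$ has states $(o,x)$ with $x\in\mathbb Z_q$, and the player observes $o$. Here $o$ is a gate, a copy $\hat g$ of an input gate, or $win$. Intuitively the $q$ cards lie in a circle, $x$ is the place of the marked card, and the card at place $0$ is the one that gets stamped. The transitions are as follows.

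- At an $\vee$ gate the player chooses one of its two arguments as the next gate. At an $\wedge$ gate the dealer does so. In both cases $x$ is unchanged.
- At an input $g$ the player chooses $r\in\mathbb Z_q$, and the next state is $(\hat g,x+r)$.
- From $(\hat g,x)$ the next state is $(out,x)$.
- Every state also has a transition to $(win,0)$ under each of its actions. From $(win,x)$ the dealer may move to any state.

The constraints are $f_i=\{(\hat g,0)\mid i\notin A_g\}\cup\{(win,0)\}$.

The variant $M'(C,q)$ has observations $\hat\imath$, for $i\in[k]$, in place of the $\hat g$. When the player chooses $r$ at an input $g$, the dealer either concedes or chooses $i\notin A_g$ and moves to $(\hat\imath,x+r)$. Play then returns to $out$ as before. The constraints are the singletons $f_i=\{(\hat\imath,0)\}$.

Both models have width $q$. In both, every finite outcome of every strategy extends to a fair outcome through $win$. The player therefore never wins merely because there are no fair paths.

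**Theorem 4.** *In $M(C,q)$ and in $M'(C,q)$, with perfect recall, $(out,0)\models\langle\Gamma\rangle\Diamond win$ iff $C$ is true under some set $I$ with $1\le|I|\le q$.*

*Proof.* Consider the observations and actions of an outcome that avoids $win$. They are compatible with exactly $q$ paths $\pi_x$, one from each state $(out,x)$. These paths always occupy distinct places, which the player can compute from her own actions. In each round exactly one of them is brought to place $0$ after the input gate, and only that path can meet a constraint.

Suppose that $C$ is true under $I=\{i_x\mid x\in\mathbb Z_q\}$, with repetitions allowed. By choosing true arguments at $\vee$ gates, the player reaches a true input $g$ in every round. She picks $x$ with $i_x\in A_g$ and brings $\pi_x$ to place $0$. There it meets only constraints $f_i$ with $i\notin A_g$. So no $\pi_x$ ever meets $f_{i_x}$, and every outcome that avoids $win$ is unfair.

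Suppose now that there is no such set, and fix any strategy. The dealer keeps a counter $i_x\in[k]$ for each path and never concedes. The circuit is false under the set of current counter values. By choosing false arguments at $\wedge$ gates, he reaches an input $g$ such that $A_g$ contains none of these values.

The player then brings some $\pi_x$ to place $0$, where it meets $f_{i_x}$. In $M'(C,q)$ the dealer ensures this by choosing $i=i_x$. He then advances $i_x$ cyclically. Some counter advances infinitely often, and its path is a fair outcome that avoids $win$. ∎

**Lower bounds for perfect recall.** The next theorem draws three consequences. The first splits the variables into blocks, as in [18]. The third concerns methods that combine sets of states monotonically. The full-observability fixpoint of [4] is such a method: it unrolls into a monotone circuit of size $k\,|M|^{O(1)}$ that computes $\langle\Gamma\rangle\Diamond R$ from the characteristic vector of $R$.

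**Theorem 5.** *Consider checking $\langle\Gamma\rangle\Diamond R$ for one agent with perfect recall.*

1. *Fix $q\ge2$ and $0<\varepsilon\le1$. If models of width $q$ can be checked in time $k^{q-\varepsilon}|M|^{O(1)}$, then satisfiability of Boolean circuits $D$ with $n$ inputs can be decided in time $2^{(1-\varepsilon/q)n}|D|^{O(1)}$.*
2. *The problem is W[P]-hard with parameter $q$, even if every constraint is a single state.*
3. *Fix $q\ge3$. For every $k\ge q$ there is a model of width $q$, with $O(k^2)$ states and $k$ single-state constraints, and a state $s$, such that every monotone circuit deciding $s\models\langle\Gamma\rangle\Diamond R$ from the characteristic vector of $R$ has size $\Omega((k/\log k)^q)$.*

*Proof.* (1) Add fewer than $q$ variables so that $q$ divides $n$, and divide the variables into $q$ equal blocks. Push the negations of $D$ to its inputs, at a constant-factor cost in size. Take as colours the pairs consisting of a block and an assignment to that block, so that $k=q\,2^{n/q}$.

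Label each literal with the set of colours that assign its variable and make it true. Let $C$ be the conjunction of this circuit with $q$ further inputs, the $j$-th labelled with all colours of block $j$. A set of at most $q$ colours makes $C$ true iff it has exactly one colour per block and the resulting assignment satisfies $D$.

The model $M(C,q)$ has size polynomial in $|D|$, and its constraints can be written down in time $k|D|^{O(1)}$. By Theorem 4, checking it decides whether $D$ is satisfiable. Since $q-\varepsilon\ge1$, the total time is

$$k^{q-\varepsilon}|D|^{O(1)}=2^{(1-\varepsilon/q)n}|D|^{O(1)}.$$

(2) Given a monotone circuit with $k$ inputs, label the $i$-th input with $\{i\}$. Theorem 4, applied to $M'(C,q)$, reduces the W[P]-complete problem of (B) to ours.

(3) Use inputs $y_u$ labelled $\{u\}$ for $u\in[k]$, and inputs $e_{uv}$ labelled $\emptyset$ for $u<v$. Let $C$ say that at least $\binom q2$ of the terms $e_{uv}\wedge y_u\wedge y_v$ are true. Counting up to this threshold takes $O(k^2)$ monotone gates. We use the fixed model $M'(C,q)$ and $s=(out,0)$.

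For a graph $H$ on $[k]$, let $R_H$ consist of the class of $win$ and the classes of those $e_{uv}$ for which $uv$ is an edge. Putting an input into the goal has the same effect as relabelling it with $[k]$, because in $M'$ an input labelled $[k]$ leads only to $win$.

By Theorem 4, $s\models\langle\Gamma\rangle\Diamond R_H$ iff some set of at most $q$ vertices spans $\binom q2$ edges, that is, iff $H$ has a $q$-clique. Each bit of $R_H$ is a constant or an edge variable of $H$. The bound now follows from (C). ∎

Part 1 matches the exponent of $k$ in Theorem 2 at every width $q\ge2$. The satisfiability algorithm that it would produce would contradict the Strong Exponential Time Hypothesis and would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [23].

**Remark 1.** For unrestricted algorithms, a bound of this kind cannot be made unconditional without separating P from NP. A consistent assignment $\mu$ is a certificate that can be verified in time polynomial in $q^q$, $k$ and $|M|$. If P = NP, the problem is therefore fixed-parameter tractable in $q$.

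**Lower bound for memoryless strategies.** Take a loop-free graph $H$ on $[k]$ with at least one edge, and a number $r\ge2$. We use fully observed states $init$, $win$ and $(a,u)$, for $a\in[r]$ and $u\in[k]$. We also use states $s_{ab}$ for distinct $a,b\in[r]$, with classes $\{s_{ab},s_{ba}\}$.

For $a<b$, the actions in this class are the ordered pairs $(u,v)$ of adjacent vertices. Such an action leads from $s_{ab}$ to $(a,u)$ and from $s_{ba}$ to $(b,v)$. The dealer moves from $init$ to any $s_{ab}$, and from $(a,u)$ to any $s_{ab}$ with the same $a$. He may also always move to $win$, which is absorbing. The constraints are

$$f_i=\{win\}\cup\{(a,u)\mid u\ne i\},\qquad i\in[k].$$

**Theorem 6.** *With memoryless strategies, $init\models\langle\Gamma\rangle\Diamond win$ iff $H$ has a clique of size $r$. Hence checking one strategic operator for one memoryless agent is W[1]-complete with parameter $h$, even at width $2$.*

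*Proof.* Fix a memoryless strategy. Let $U_a$ be the set of vertices $u$ such that some $s_{ab}$ leads to $(a,u)$. An outcome that avoids $win$ keeps one index $a$ forever. It visits $(a,u)$ only for $u\in U_a$, and the dealer can make it visit all these states infinitely often.

If $U_a=\{u\}$, every such outcome avoids $f_u$. If $|U_a|\ge2$, some such outcome is fair. So the strategy wins iff every $U_a$ is a singleton $\{u_a\}$. A strategy with this property exists iff there are pairwise adjacent vertices $u_1,\dots,u_r$.

Since $h=r(r-1)$, hardness follows from (B). Membership is given by Theorem 3. ∎

## 5 Conclusion

Busard et al. showed that unconditional fairness constraints cost a factor $k$ under full observability, and they used that algorithm to shorten the search for uniform strategies. We have shown a limit on every improvement of this kind. Unless FPT = W[1], no algorithm for their logic runs in polynomial time up to a factor that depends only on the number of confusable states, even for one agent.

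For one agent with perfect recall and width $q$, the constraints cost a factor $k^q$. This exponent is optimal for each fixed $q\ge2$, unless circuit satisfiability admits an exponential speed-up. The cost lies in finding the strategy, since the memory needed to execute it does not depend on $k$.

The construction closest to ours is that of Kupferman, Piterman and Vardi [16], whose trees store the watched constraints. Letting a player resolve the choices of an automaton is the idea of Henzinger and Piterman [12], and Casares, Colcombet and Lehtinen [7] related Rabin automata of this kind to memory in Muller games. Theorem 1 applies that idea to the watched constraints.

Two questions remain open here. The first is whether the perfect-recall problem belongs to W[P]. The second is whether memory stays independent of $k$ for coalitions whose observations refine one another.
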